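# Projection based location and scatter statistics with the maximal breakdown point at every dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a dataset $X$ of $n>d$ points in $\mathbf R^d$, let $c(X)$ be the largest number of its points on one hyperplane. The joint replacement breakdown point of affine equivariant location and scatter statistics at $X$ is at most $\lfloor (n+1-c(X))/2\rfloor/n$. The Stahel-Donoho and Maronna-Yohai statistics based on the modified median absolute deviation $\mathrm{MAD}_k$ are known to reach this bound when $k$ is matched to $c(X)$, a feature of the uncontaminated data. We put a data-dependent floor under $\mathrm{MAD}_k$ and show that both statistics then have breakdown point exactly $\lfloor (n+1-\max\{2k,c(X)\})/2\rfloor/n$ at every $X$. For $2k\le d$, a single statistic thus attains the bound everywhere. For each integer $h$ with $(n+d)/2<h\le n$, we also determine at every $X$ the highest breakdown point of an affine equivariant statistic that is nonsingular and continuous on $\{c<h\}$. One Stahel-Donoho statistic attains all these values, and the region cannot be enlarged without a loss at some dataset in general position.

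**Key Words:** Breakdown point, Stahel-Donoho statistics, Maronna-Yohai statistics, median absolute deviation, affine equivariance, continuity.

## 1 Introduction

The finite sample breakdown point of Donoho (1982) and Donoho and Huber (1983) measures how many observations must be replaced before an estimate becomes useless. We use the version for location and scatter given by Davies (1987) and Tyler (1994), in the following equivalent form.

Let $X=(X_1,\dots,X_n)$ be a dataset in $\mathbf R^d$, with $n>d\ge1$. For $J\subseteq[n]=\{1,\dots,n\}$ write $X_J=(X_i)_{i\in J}$. A pair $(T,V)$ of location and scatter statistics is *proper* at a dataset $Z$ if both exist there and $V(Z)$ is positive definite. In that case put
$$B(Z)=\|T(Z)\|+\operatorname{tr}V(Z)+\operatorname{tr}V(Z)^{-1},$$
and otherwise put $B(Z)=\infty$. The set $J$ *protects* $(T,V)$ at $X$ if $\sup\{B(Z):Z_J=X_J\}<\infty$. The *replacement breakdown point* is
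$$\epsilon^*(T,V;X)=\frac1n\min\{n-|J| : J\text{ does not protect }(T,V)\text{ at }X\}.$$
Throughout, "$(T,V)$ is continuous at $Z$" includes the requirement that it is proper on a neighborhood of $Z$.

The pair is *affine equivariant* if $T(AX+b)=AT(X)+b$ and $V(AX+b)=AV(X)A'$ for all nonsingular $A$ and all $b$. Let $c(X)$ be the largest number of points of $X$, counted with multiplicity, on one affine hyperplane. A collection of points *spans* if it lies in no hyperplane, and $X$ is in *general position* if $c(X)=d$. Davies (1987) and Tyler (1994) showed that affine equivariance forces
$$\epsilon^*(T,V;X)\le \lfloor (n+1-c(X))/2\rfloor/n. \tag{1.1}$$

Projection based statistics start from a center $\mu(a,Z)$ and a spread $\sigma(a,Z)$ in each direction $a$. These define the outlyingness
$$r(v)=\sup_{\|a\|=1}\frac{|a'v-\mu(a,Z)|}{\sigma(a,Z)},$$
where $0/0=0$. The Stahel-Donoho (S-D) statistics (Stahel 1981, Donoho 1982) are
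$$T=\frac{\sum_i w_iZ_i}{\sum_i w_i},\qquad V=\frac{\sum_i w_i(Z_i-T)(Z_i-T)'}{\sum_i w_i},\qquad w_i=w(r(Z_i)).$$
Here $w:[0,\infty)\to(0,\infty)$ is continuous, $w(r)$ and $r^2w(r)$ are bounded, and $w(\infty)=0$.

For the Maronna-Yohai (M-Y) statistics (Maronna, Stahel and Yohai 1992, Tyler 1994), $T$ minimizes $r$, and $V$ minimizes
$$F(V)=\sup_{\|a\|=1}g\big(\sigma^2(a,Z)/a'Va\big)$$
over positive definite matrices. The function $g:(0,\infty)\to[0,\infty)$ is continuous and tends to infinity at both ends, and $g(0)=\infty$. The statistics exist only if these minima are finite. Ties are broken by any affine equivariant rule. Such rules exist on spanning datasets, since only the identity map fixes all the points of one.

Traditionally $\mu$ and $\sigma$ are univariate statistics of the projected sample $a'Z$. Tyler (1994) used the median and a modified median absolute deviation $\mathrm{MAD}_k$, and Gather and Hilker (1997) studied a related modification for data in general position. Zuo (2000, Theorem 2.2) treated arbitrary data. With $h_k=k+\lfloor n/2\rfloor+1$, his result for both the S-D and M-Y statistics reads
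$$n\,\epsilon^*(T,V;X)=\min\{n-h_k+1,\ h_k-c(X)\}\qquad\text{if }c(X)<h_k. \tag{1.2}$$
If $c(X)\ge h_k$, the statistics are not proper at $X$. The minimum covariance determinant estimator obeys a formula of the same form (see Hubert, Debruyne and Rousseeuw 2018).

Formula (1.2) meets (1.1) for $k=\lfloor c(X)/2\rfloor$, but this choice requires knowledge of the uncontaminated data. Recomputing $k$ from the observed data does not solve the problem: identical outliers raise $c$, and about $n/3$ of them then make $\mathrm{MAD}_k$ explode. A fixed $k$ can lose a great deal. If $k$ is tuned for general position and 40% of a large sample lies on a hyperplane, as happens with a variable that is often zero, then (1.2) gives about $0.1$ while (1.1) allows $0.3$.

The closest later work is that of Davies and Gather (2005, Section 5.2). For $d=1$ they modified the MAD so as to attain (1.1) in the presence of ties, by requiring an interval to cover more points when it contains a larger atom. Our construction carries their idea over to hyperplanes. Davies (1993) constructed a high breakdown dispersion functional for arbitrary design distributions, in a framework of metrics on distributions. We know of no published statistic that has been shown, for $d\ge2$, to attain (1.1) at all datasets with one tuning. Location statistics considered alone can exceed (1.1) (Zuo 2003, 2004); we deal only with the pair $(T,V)$.

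We obtain the following results.

(i) A floor under $\mathrm{MAD}_k$ replaces the term $h_k-c(X)$ in (1.2) by $\lfloor (n+1-c(X))/2\rfloor$, for every $k$ and every $X$. For $2k\le d$, the resulting S-D and M-Y statistics attain (1.1) at all datasets (Theorem 2.2).

(ii) For each $h$ with $(n+d)/2<h\le n$, one of these S-D statistics is continuous on $\{c<h\}$ and has, at every dataset, the highest breakdown point among affine equivariant statistics continuous there. No affine equivariant statistic that matches it in general position is continuous anywhere else (Theorem 2.3).

(iii) The term $h_k-c(X)$ cannot be improved by affine equivariant statistics that are continuous wherever proper and withstand $n-h_k$ replacements in general position. For $d\ge2$ and data without repeated points, it also cannot be improved by substituting other univariate statistics that resist explosion as well as the median and $\mathrm{MAD}_k$ do (Theorem 2.4).

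(iv) For fixed $k$ and independent sampling from a distribution with maximal hyperplane mass $\Delta<1$, the bias of the new statistics stays bounded as $n\to\infty$ under any fixed contamination fraction below $(1-\Delta)/2$. If $\Delta<1/2$ and the floor is low enough, they eventually coincide with the classical statistics on uncontaminated samples (Theorem 2.5).

## 2 Main results

Fix an integer $k$ with $0\le 2k<n$. For a univariate sample $z$, let $\mathrm{Med}(z)$ be the usual median and let $D_{(1)}\le\dots\le D_{(n)}$ be the ordered values of $|z_i-\mathrm{Med}(z)|$. Tyler's modification is
$$\mathrm{MAD}_k(z)=\big(D_{(k+\lfloor (n+1)/2\rfloor)}+D_{(h_k)}\big)/2,$$
so that $D_{(h_k)}/2\le \mathrm{MAD}_k\le D_{(h_k)}$. Put
$$h_*=\lfloor (n+d)/2\rfloor+1,\qquad h=\max\{h_k,h_*\},\qquad \mathcal D_h=\{Z:c(Z)<h\}.$$
As $k$ varies, $h$ takes every integer value from $h_*$ to $n$. The set $\mathcal D_h$ is open, and
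$$n-h_k+1=\lfloor (n+1-2k)/2\rfloor,\qquad n-h_*+1=\lfloor (n+1-d)/2\rfloor. \tag{2.1}$$

Call $J\subseteq[n]$ a *core* of $Z$ if
$$e(J):=2|J|-n-c(Z_J)>0.$$
Equivalently, for every hyperplane, the points of $Z_J$ off that hyperplane outnumber the indices outside $J$. This property depends only on $n$ and $Z_J$. A core spans, so it has $c(Z_J)\ge d$ and hence $|J|\ge h_*$. The set $[n]$ is a core exactly when $Z$ spans.

Let $R(a,Z_J)=\max_{i,j\in J}a'(Z_i-Z_j)$ be the range in direction $a$. If $|J|\ge h$ and $Z_J$ spans, put
$$\rho_J(Z)=\min\left\{\frac{R(u,Z_K)}{R(u,Z_J)}:\ \|u\|=1,\ K\subseteq J,\ |K|=2|J|-n\right\}.$$
This affine invariant number lies in $[0,1]$, and it is positive exactly when $J$ is a core. Note that $\rho_{[n]}=1$.

Fix $\eta>0$ and $\theta\in\{0,1\}$. For spanning $Z$ define
$$s(a,Z)=\min\left\{\frac{R(a,Z_J)}{\rho_J(Z)^\theta}:\ J\text{ a core of }Z,\ |J|\ge h\right\},$$
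$$\sigma_k(a,Z)=\max\{\mathrm{MAD}_k(a'Z),\ \eta\, s(a,Z)\}.$$
The *floored* S-D and M-Y statistics are those with $\mu(a,Z)=\mathrm{Med}(a'Z)$ and $\sigma=\sigma_k$. They are left undefined if $Z$ does not span. Since $\sigma_k(a,AZ+b)=\sigma_k(A'a,Z)$ and $\sigma_k(ta,Z)=|t|\sigma_k(a,Z)$, they are affine equivariant. The choice $\theta=0$ is the simpler one, while $\theta=1$ will give continuity.

We begin with uniform bounds on the center and the spread.

**Theorem 2.1** *Let $S$ be a core of $X$ with $|S|\ge h$. There are constants $0<\delta\le M<\infty$ such that*
$$|\mathrm{Med}(a'Z)|\le M,\qquad \delta\le\sigma_k(a,Z)\le M$$
*for all unit vectors $a$ and all $Z$ with $Z_S=X_S$.*

PROOF: Let $M_0=\max_{i\in S}\|X_i\|$. The set $S$ is a core of $Z$, so $Z$ spans, and $\rho_S(Z)=\rho_S(X)>0$. Since $|S|\ge h_k>n/2$,
$$|\mathrm{Med}(a'Z)|\le M_0,\qquad \mathrm{MAD}_k(a'Z)\le2M_0,\qquad s(a,Z)\le 2M_0/\rho_S(X). \tag{2.2}$$

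For the lower bound, let $J$ be any core of $Z$ and $H$ any hyperplane. We have $|J\cap S|\ge|J|+|S|-n$. At most $\min\{c(Z_J),c(Z_S)\}\le (c(Z_J)+c(Z_S))/2$ of the points indexed by $J\cap S$ lie on $H$. Therefore
$$\#\{i\in J\cap S: Z_i\notin H\}\ \ge\ \frac{e(J)+e(S)}2\ >\ 0. \tag{2.3}$$
Thus $Z_{J\cap S}=X_{J\cap S}$ spans. The number
$$\delta_0=\min\{R(a,X_K):\ \|a\|=1,\ K\subseteq S,\ X_K\text{ spans}\}$$
is positive by compactness and does not depend on $Z$. Every core $J$ of $Z$ has $R(a,Z_J)\ge\delta_0$. Since $\rho_J\le1$, it follows that $\sigma_k(a,Z)\ge\eta\delta_0$. □

The next lemma passes from such bounds to the multivariate statistics. It is a variant of Theorem 3.1 of Tyler (1994). We prove it because our spread is not a function of $a'Z$ alone, and because we shall need constants free of $n$.

**Lemma 2.1** *Let $0<\delta\le M$. Suppose that $|\mu(a,Z)|\le M$ and $\delta\le\sigma(a,Z)\le M$ for all unit $a$. Suppose also that some $S\subseteq[n]$ with $|S|>n/2$ satisfies $\|Z_i\|\le M$ for $i\in S$ and*
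$$\frac1n\sum_{i\in S}(a'Z_i-t)^2\ge\delta^2\qquad\text{for all unit }a\text{ and real }t. \tag{2.4}$$
*Then the S-D and M-Y statistics are proper at $Z$, and $B(Z)$ is bounded by a constant depending only on $\delta$, $M$, $d$, and $w$ or $g$.*

PROOF: The assumptions give
$$(\|v\|-M)/M\le r(v)\le(\|v\|+M)/\delta.$$

For the S-D statistics, let $w_0>0$ be the minimum of $w$ on $[0,2M/\delta]$, and let $W=\sup_r(1+r)^2w(r)<\infty$. Then $w_i\ge w_0$ for $i\in S$, so $nw_0/2\le\sum_iw_i\le nW$. Since $\|Z_i\|\le M(1+r(Z_i))$,
$$\|T\|^2+\operatorname{tr}V=\frac{\sum_iw_i\|Z_i\|^2}{\sum_iw_i}\le\frac{2M^2W}{w_0}.$$
By (2.4), $a'Va\ge w_0\delta^2/W$ for every unit $a$.

For the M-Y statistics, $r$ is continuous and tends to infinity with $\|v\|$, so it has a minimizer. Every minimizer $T$ satisfies $r(T)\le r(0)\le M/\delta$, whence $\|T\|\le M+M^2/\delta$. Let $G$ be the maximum of $g$ on $[\delta^2,M^2]$, and choose $L\ge1$ with $g>G$ outside $[1/L,L]$. Then $F(I)\le G$, and $F(V)\le G$ implies
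$$\delta^2/L\le a'Va\le LM^2\qquad\text{for all unit }a.$$
These inequalities define a compact set of positive definite matrices, and $F$ is lower semicontinuous. Hence minimizers of $F$ exist, and all of them lie in this set. □

Our upper bounds come from squeezing data towards a hyperplane. Call $(T,V)$ *stable* at $Z$ if it is proper on a neighborhood of $Z$ and $\det V$ is bounded away from zero there. Continuity at $Z$ implies stability. Part (a) below is (1.1), with its standard proof. Parts (b) and (c) pass to a singular affine map, a device also used by Dudley (2006) in studying continuous equivariant functionals.

**Lemma 2.2** *Let $(T,V)$ be affine equivariant.*

(a) *The bound (1.1) holds at every $X$.*

(b) *If $(T,V)$ is stable at every point of $\mathcal D_h$, then $n\epsilon^*(T,V;X)\le n-h+1$ at every $X$.*

(c) *If $(T,V)$ is stable at $Z$, then $n\epsilon^*(T,V;Y)\le n-c(Z)$ for some $Y$ in general position.*

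PROOF: Protection and stability are unaffected by affine changes of coordinates. Let $H=\{x:x_d=0\}$ and $A_t=\operatorname{diag}(1,\dots,1,t)$. At proper datasets,
$$\det V(A_tZ)=t^2\det V(Z)\qquad(t>0). \tag{2.5}$$

(a) We may assume that $H$ contains $c(X)$ points of $X$. Split the other indices into sets $I_1$ and $I_2$, each of size at most $\lfloor (n+1-c(X))/2\rfloor$. Obtain $Z^t$ by applying $A_t$ to the points indexed by $I_1$. Then $Z^t$ differs from $X$ only on $I_1$, and $A_t^{-1}Z^t$ differs from $X$ only on $I_2$. By (2.5), the complements of $I_1$ and $I_2$ cannot both protect.

(b) By (a), we may assume that $X$ spans. Choose $J$ of size $h-1\ge d$ such that $X_J$ includes $d$ affinely independent points, and take coordinates in which these $d$ points lie on $H$. Put $U_i=A_0X_i$ for $i\in J$. Then $U_J$ has affine hull $H$ and $c(U_J)=h-1$. Choose the remaining $U_i$ one at a time, each outside all proper affine subspaces generated by earlier points.

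No such step increases $c$. Indeed, a hyperplane through the new point meets the earlier points in a set of affine dimension at most $d-2$, where the empty set has dimension $-1$. The earlier points have affine dimension at least $d-1$. So this set lies in a hyperplane together with at least one further earlier point. Hence $U\in\mathcal D_h$.

Let $U_i^t=A_tX_i$ for $i\in J$ and $U_i^t=U_i$ otherwise. Then $U^t\to U$ as $t\downarrow0$, and stability gives
$$\det V(A_t^{-1}U^t)=t^{-2}\det V(U^t)\to\infty.$$
Since $A_t^{-1}U^t$ agrees with $X$ on $J$, the set $J$ does not protect.

(c) We may assume that $Z_i\in H$ for $i\in J$, where $|J|=c(Z)$. Take a product $N$ of open balls centered at the $Z_i$ on which $\det V$ is bounded away from zero, and choose $Y\in N$ in general position. Obtain $Y^t$ by applying $A_t$ to the points of $Y_J$. For $i\in J$ and $0<t\le1$ we have $\|A_tY_i-Z_i\|\le\|Y_i-Z_i\|$, so $Y^t\in N$. Thus $\det V(A_t^{-1}Y^t)\to\infty$ as $t\downarrow0$, and $J$ does not protect at $Y$. □

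We can now give the exact breakdown point.

**Theorem 2.2** *Let $n>d\ge1$, $0\le2k<n$, $\eta>0$ and $\theta\in\{0,1\}$. Let $(T,V)$ be the floored S-D or M-Y statistics, and let $X$ be any dataset. Every core of $X$ with at least $h$ elements protects $(T,V)$ at $X$, and*
$$\epsilon^*(T,V;X)=\frac1n\left\lfloor\frac{n+1-\max\{2k,c(X)\}}2\right\rfloor. \tag{2.6}$$
*In particular, if $2k\le d$, the bound (1.1) is attained at every $X$.*

PROOF: Let $S$ be a core of $X$ with $|S|\ge h$, and let $Z_S=X_S$. With $\delta_0$ as in the proof of Theorem 2.1,
$$\sum_{i\in S}(a'Z_i-t)^2\ge R(a,X_S)^2/2\ge\delta_0^2/2.$$
Together with Theorem 2.1, this shows that Lemma 2.1 applies with constants independent of $Z$. So $S$ protects.

By (2.1) and $c(X)\ge d$, the right side of (2.6) equals $m^*/n$, where
$$m^*=\min\{n-h+1,\ \lfloor (n+1-c(X))/2\rfloor\}. \tag{2.7}$$
If $m<m^*$ and $|S|=n-m$, then $|S|\ge h$ and $2|S|-n=n-2m>c(X)\ge c(X_S)$. Thus $S$ is a core and protects, which proves $n\epsilon^*\ge m^*$.

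For the reverse inequality, by Lemma 2.2(a) and (b), it suffices to prove stability at each $U\in\mathcal D_h$. Every $U_J$ with $|J|\ge h$ spans. Hence there are a bounded neighborhood of $U$ and a number $\delta_1>0$ such that $R(a,Z_J)\ge\delta_1$ for all $Z$ in the neighborhood, all unit $a$ and all such $J$. On this neighborhood,
$$\delta_1\le s(a,Z)\le R(a,Z),$$
because $\rho_{[n]}=1$. Lemma 2.1 with $S=[n]$ bounds $B(Z)$ there, and stability follows. □

**Remark 2.1** (i) The value (2.6) is never smaller than the breakdown point without the floor, and it is strictly larger whenever $2k+3\le c(X)<n$. For $c(X)\approx n/2$ and fixed $k$, it rises from about $0$ to about $1/4$.

(ii) For $2k\le d$ every core protects, and this is optimal for each individual contamination pattern. To see this, let $(T,V)$ be any affine equivariant, permutation invariant pair, and suppose that $J$ is not a core of $X$. Take coordinates in which $H=\{x_d=0\}$ contains $c(X_J)$ points of $X_J$. At most $n-|J|$ points of $X_J$ lie off $H$. Form $Z^t$ by keeping $X_J$, putting the $A_t$-images of those points in free positions, and filling any remaining positions with $0$. Then $A_t^{-1}Z^t$ is a permutation of $Z^{1/t}$, so (2.5) shows that $J$ does not protect. The floored statistics therefore survive the replacement of any set of observations that some such pair survives. □

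We next show that the whole family (2.6) is optimal once continuity is taken into account.

**Theorem 2.3** *Let $\theta=1$. The floored S-D statistics $(T,V)$ are continuous on $\mathcal D_h$. Moreover, let $(\tilde T,\tilde V)$ be any affine equivariant pair.*

(a) *If $(\tilde T,\tilde V)$ is continuous on $\mathcal D_h$, then $\epsilon^*(\tilde T,\tilde V;X)\le\epsilon^*(T,V;X)$ at every $X$.*

(b) *If $\epsilon^*(\tilde T,\tilde V;Y)\ge\epsilon^*(T,V;Y)$ at every $Y$ in general position, then $(\tilde T,\tilde V)$ is continuous at no point outside $\mathcal D_h$.*

PROOF: Let $|J|\ge h$. The function $R(a,Z_J)$ is positive and jointly continuous in the unit vector $a$ and $Z\in\mathcal D_h$. Hence $\rho_J$, a minimum over a fixed compact set, is continuous on $\mathcal D_h$. Since $\rho_J=0$ when $J$ is not a core,
$$\frac1{s(a,Z)}=\max_{|J|\ge h}\frac{\rho_J(Z)}{R(a,Z_J)}\qquad(Z\in\mathcal D_h).$$
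The family of sets in this maximum does not depend on $Z$, and the term $J=[n]$ is positive. So $\sigma_k$ is positive and jointly continuous. It follows that $r(v)$ is finite and jointly continuous in $(v,Z)$, and hence that the weights, $T$ and $V$ are continuous. Properness on $\mathcal D_h$ was shown in the proof of Theorem 2.2.

Part (a) follows from Lemma 2.2(a), (b) and (2.7). For (b), note from (2.1) and (2.7) that $n\epsilon^*(T,V;Y)=n-h+1$ in general position. If $(\tilde T,\tilde V)$ were continuous at some $Z$ with $c(Z)\ge h$, Lemma 2.2(c) would give a $Y$ in general position with $n\epsilon^*(\tilde T,\tilde V;Y)\le n-h$, a contradiction. □

**Remark 2.2** Take $h=h_*$. An affine equivariant pair that attains (1.1) everywhere is proper at all spanning datasets. By (b), it is discontinuous at every spanning $Z$ with $c(Z)>(n+d)/2$. The floored S-D statistics with $\theta=1$ have no other discontinuities on their domain. □

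The floored statistics depart from the classical ones in two ways. They remain proper at some datasets where they are discontinuous, and their spread in direction $a$ uses more than the projection $a'Z$. The next theorem shows why both departures are made. Write $x_+=\max\{x,0\}$.

**Theorem 2.4** *Let $q$ be an integer with $1\le q\le n$. The inequality*
$$n\,\epsilon^*(T,V;X)\le(q-c(X))_+$$
*holds in each of the following cases.*

(a) *$X$ is arbitrary. The pair $(T,V)$ is affine equivariant, is continuous wherever it is proper, and has breakdown point at least $(n-q+1)/n$ at all datasets in general position.*

(b) *$d\ge2$ and $X$ has no repeated points. The pair $(T,V)$ is the S-D or M-Y pair built from $\mu_0(a'Z)$ and $\sigma_0(a'Z)$. Here $\mu_0$ and $\sigma_0\ge0$ are affine equivariant univariate location and scale statistics, not necessarily continuous, that remain bounded whenever $q$ of their $n$ arguments are held at fixed distinct values.*

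PROOF: Let $H$ be a hyperplane containing $c(X)$ points of $X$. Moving $(q-c(X))_+$ other points onto $H$ gives a dataset $Z$ with at least $q$ points on $H$. It suffices to show that $(T,V)$ is not proper at $Z$.

Case (a): Properness at $Z$ would imply stability at $Z$. Lemma 2.2(c) would then contradict the assumed breakdown point in general position.

Case (b): Since $d\ge2$, we can arrange that $Z$ has $q$ distinct points on $H$, indexed by $J$, say. After a translation, $H=\{x:u'x=0\}$ with $\|u\|=1$. Choose $v$ such that the numbers $v'Z_i$, $i\in J$, are distinct, and put $a_t=u+tv$ for $t>0$. The sample $a_t'Z/t$ has the fixed distinct entries $v'Z_i$ on $J$. So there is a constant $C$ with
$$|\mu_0(a_t'Z)|\le Ct,\qquad \sigma_0(a_t'Z)\le Ct.$$
Let $t\downarrow0$, so that $a_t\to u$. We find that $r(x)=\infty$ for every $x\notin H$. All S-D weights off $H$ vanish, and the S-D scatter matrix is singular or undefined. Also $\sigma_0^2(a_t'Z)/a_t'Va_t\to0$ for every positive definite $V$. Thus $F\equiv\infty$, and the M-Y scatter matrix is undefined. □

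**Remark 2.3** (i) With $q=h_k$, the bound in Theorem 2.4 is the second term of (1.2). Part (b) shows in particular that inserting a scale that is optimal for $d=1$, such as that of Davies and Gather (2005), into the classical definitions does not give Theorem 2.2. A slight tilt of the direction turns exact ties into near ties, which such a scale treats as a genuine tight cluster.

(ii) Let an affine equivariant pair be continuous wherever it is proper, and let $b/n$ be its smallest breakdown point in general position. If $b\ge1$, part (a) shows that its breakdown point is zero when $c(X)=n+1-b$, where (1.1) allows $\lfloor b/2\rfloor/n$. Whatever $b$ is, the pair therefore falls short of (1.1) at some dataset by at least
$$\frac1n\max\left\{\left\lfloor\frac{n+1-d}2\right\rfloor-b,\ \left\lfloor\frac b2\right\rfloor\right\}\ \ge\ \frac{n-d-2}{6n}.\qquad\square$$

The constant $\delta_0$ in the proof of Theorem 2.1 depends on the thinnest simplex in the data and may tend to zero as $n$ grows. Our last theorem shows that, for a fixed contamination fraction below the limiting breakdown point, the bias does not deteriorate with it.

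**Theorem 2.5** *Let $X=(X_1,\dots,X_n)$ consist of the first $n$ terms of an independent sequence with law $P$, and suppose that $\Delta=\sup_HP(H)<1$, the supremum being over hyperplanes. Consider the floored S-D or M-Y statistics with $k$, $\eta$, $\theta$, $w$ and $g$ fixed as $n$ grows.*

(a) *For each $0\le\varepsilon<(1-\Delta)/2$ there is a constant $C$ such that, almost surely, for all large $n$, every $Z$ obtained by replacing at most $\varepsilon n$ points of $X$ satisfies $B(Z)\le C$.*

(b) *If $\Delta<1/2$, there is $\eta_0=\eta_0(P)>0$ such that for $\eta\le\eta_0$, almost surely, for all large $n$, we have $\sigma_k(a,X)=\mathrm{MAD}_k(a'X)$ for all $a$.*

PROOF: Fix $0<\gamma\le(1-\Delta-2\varepsilon)/10$. We claim that for some $\delta>0$, every slab $L=\{x:|a'x-t|\le\delta\}$ with $\|a\|=1$ admits a hyperplane $H$ with $P(L\setminus H)\le\gamma$.

If not, there are slabs $L_j=\{x:|a_j'x-t_j|\le1/j\}$ with $P(L_j\setminus H)>\gamma$ for all $H$. Pass to a subsequence along which $a_j\to a$ and $t_j\to t\in[-\infty,\infty]$. Let $H=\{x:a'x=t\}$ if $t$ is finite, and let $H$ be arbitrary otherwise. Each point off $H$ belongs to only finitely many $L_j$, so $P(L_j\setminus H)\to0$ by dominated convergence. This contradiction proves the claim.

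Choose $M$ with $P(\|x\|>M)<\gamma$. Hyperplanes, and differences of a slab and a hyperplane, form Vapnik-Chervonenkis classes. Their empirical probabilities therefore converge uniformly, almost surely (Vapnik and Chervonenkis 1971). Hence, almost surely, the following hold for all large $n$.

1. At most $\gamma n$ points of $X$ have norm greater than $M$, and $c(X)\le(\Delta+\gamma)n$.
2. If $R(a,X_K)\le2\delta$ for some unit $a$, then all but at most $2\gamma n$ points of $X_K$ lie on one hyperplane. In particular, $|K|\le(\Delta+3\gamma)n$.

(a) Let $S$ index the unreplaced points of norm at most $M$. Then $|S|\ge(1-\varepsilon-\gamma)n$, and so
$$|S|\ge2|S|-n\ge(\Delta+8\gamma)n,\qquad e(S)\ge7\gamma n.$$
Thus $S$ is a core. Also $|S|\ge(1/2+4\gamma)n\ge h$ for large $n$, since $h/n\to1/2$. By property 2, every subset of $S$ of size $2|S|-n$ has range greater than $2\delta$ in all directions, so $\rho_S\ge\delta/M$. Now (2.2) gives
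$$|\mathrm{Med}(a'Z)|\le M,\qquad\mathrm{MAD}_k(a'Z)\le2M,\qquad s(a,Z)\le2M^2/\delta. \tag{2.8}$$

If $J$ is any core of $Z$, then by (2.3) more than $3\gamma n$ points of $X_{J\cap S}$ lie off each hyperplane. Property 2 yields $R(a,Z_J)>2\delta$, and so $\sigma_k(a,Z)\ge2\eta\delta$.

Finally, for each unit $a$ and real $t$, property 2 shows that at least $5\gamma n$ indices $i\in S$ have $|a'Z_i-t|>\delta$. The left side of (2.4) is therefore at least $5\gamma\delta^2$. Lemma 2.1 now applies with constants independent of $n$ and $Z$.

(b) Take $\varepsilon=0$, and take $\gamma$ so small that also $\Delta+3\gamma<1/2$. By property 2, the $h_k>n/2$ projected points nearest to $\mathrm{Med}(a'X)$ have range greater than $2\delta$. Hence $D_{(h_k)}>\delta$ and $\mathrm{MAD}_k(a'X)>\delta/2$ for all unit $a$. By (2.8), we may take $\eta_0=\delta^2/(4M^2)$. □

**Remark 2.4** (i) Under the conditions of part (b), limit theorems for the classical statistics based on $\mathrm{Med}$ and $\mathrm{MAD}_k$ carry over unchanged, provided ties between minimizers are broken in the same way. For asymptotic normality of the S-D location statistic, see Zuo, Cui and He (2004).

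(ii) If $\theta=0$, $\eta\le1/4$ and $h_k\ge h_*$, the floor is inactive at every dataset in general position. Indeed, the $h_k$ points whose projections are nearest to the median then form a core with range at most $4\,\mathrm{MAD}_k$.

(iii) A superset of a core is a core. For $\theta=0$, the number $s(a,Z)$ is therefore the length of the shortest interval such that the points projecting into it form a core of size at least $h$. For fixed $d$ and given $a$, it can be found in polynomially many operations, by listing the intervals and the hyperplanes through $d$ data points. For $\theta=1$ the definition involves exponentially many subsets, and we make no claim about efficient computation. □
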